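\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\N}{\mathcal{G}}
\newcommand{\IR}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Asymptotic Subspace Consensus by Counting Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In asymptotic subspace consensus, processes with inputs in~$\IR^d$ have to approach both the convex hull of the inputs and a common affine subspace of dimension $s<d$.
F\"ugger and Nowak showed that this is possible in an oblivious message adversary exactly if, in each of its graphs, some set of at most $s+1$ processes reaches all others.
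Averaging with weights bounded away from zero is then a solution.

We give a short, self-contained proof of this characterization.
By inspecting a single limit round of such an averaging algorithm, we show that the limit of the convex hulls of the outputs has at most $s+1$ vertices.
The argument needs no contraction estimate and no reduction between message adversaries.
We also obtain F\"ugger and Nowak's volume bound for $d$-broadcastable adversaries by a scaling argument, without symmetrization.
\end{abstract}

\section{Introduction}

Processes that need to agree on a continuous quantity, such as a clock value or a position, often do so by repeated averaging.
In each round, every process replaces its vector in~$\IR^d$ by a weighted mean of the vectors it receives.
What this achieves depends on the network.
We consider networks controlled by an oblivious message adversary, which picks the communication graph of each round freely from a fixed set.

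Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} proved that asymptotic consensus, i.e., convergence to a common point in the convex hull of the inputs, is solvable exactly if each of these graphs has a process that reaches all others.
F\"ugger and Nowak~\cite{FN26} asked what remains possible in \emph{$k$-rooted} graphs, where it may take $k$ processes to reach everyone.
They introduced $d$-to-$s$-dimensional asymptotic subspace consensus, in which the common point is replaced by an affine subspace of dimension $s<d$.
Their main theorem states that the problem is solvable if and only if all graphs are $(s+1)$-rooted, and that every averaging algorithm that gives weight at least some $\alpha>0$ to each received vector then solves it.

Their proof of sufficiency, the only one we are aware of, has two stages.
The first treats \emph{$k$-broadcastable} graphs, in which $k$ processes reach everyone in a single hop.
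It decomposes differences of outputs, attaches an orthogonal projection to every round, and shows that the thickness of the outputs under this projection contracts.
It then transfers the contraction to an accumulation point of the projections by a Lipschitz estimate and a perturbed recursion~\cite[Lemmas 14, 15, and 17--19]{FN26}.
The second stage reduces $k$-rooted to $k$-broadcastable graphs by composing many rounds, using a pigeonhole argument or the sharper bound of El-Hayek, Henzinger, and Schmid~\cite{EHS23}.
In this work we replace both stages by one argument about the vertices of a polyhedron.

Our argument draws on the earlier literature on averaging.
The study of products of stochastic matrices through the convex hulls of their rows goes back at least to Pullman~\cite{Pul66}.
Bolouki, Malham\'e, Siami, and Motee~\cite{BMSM14} identified the number of vertices of the limit hull with the rank of the matrix sequence and bounded it by the number of ergodicity classes.
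Moreau~\cite{Mor05} proved convergence to consensus by using the convex hull as a Lyapunov function and following the processes located at its vertices.
Closest to our proof is that of Lorenz and Lorenz~\cite[Theorem~2.4]{LL10}, which extends work of Krause~\cite{Kra09}.
They pass to an accumulation point and a limit update, observe that this update preserves the convex hull, and deduce consensus from the hypothesis that updates strictly shrink every hull other than a point.
We use the same passage to the limit.
What we add is an extremal choice of the accumulation point, which forces a root onto every vertex of the hull.

\paragraph*{Results and outline}

Sections~\ref{sec:model}--\ref{sec:algos} recall the model, the problem, and the algorithms.
For completeness, Section~\ref{sec:problem} includes the necessity half of the characterization, for which we keep the short argument of~\cite{FN26}.

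Section~\ref{sec:analysis} contains new proofs of both main results of~\cite{FN26}; they can be read independently.
Section~\ref{sec:volume} shows that, in $d$-broadcastable adversaries, the volume of the convex hull contracts by a factor of $1-\alpha^d$ per round if every process gives total weight at least~$\alpha$ to the broadcasting processes.

Section~\ref{sec:lowdim} proves the characterization.
The idea is as follows.
All accumulation points of an execution have the same convex hull~$P^*$.
Choose one with the fewest processes on vertices of~$P^*$, and perform a limit round from it.
A process can end this round on a vertex only if all processes it hears from, itself included, started there.
So no process arrives at a vertex, and by minimality none leaves.
The processes on a vertex therefore hear only from each other, which means that one of them is a root.
Hence there are no more vertices than roots.

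Beyond compactness, the proofs use only elementary properties of convex hulls and of volume.
Section~\ref{sec:conclusion} contains closing remarks.

\section{Computational Model}\label{sec:model}

We work in the model of~\cite{FN26}.
The processes $[n]=\{1,\dots,n\}$ run a deterministic algorithm in synchronous rounds $t=1,2,\dots$
Communication in round~$t$ is described by a directed graph~$G_t$ on~$[n]$ that contains all self-loops: process~$i$ receives the message of process~$j$ exactly if $(j,i)$ is an edge.
Its new state is a function of its old state and of the messages received.
Process~$i$ is given an input $x_i(0)\in\IR^d$, and its output after round~$t$ is $x_i(t)\in\IR^d$.

The product $G\circ H$ of two graphs has an edge $(i,j)$ whenever, for some~$u$, the pair $(i,u)$ is an edge of~$G$ and $(u,j)$ is an edge of~$H$.
Because of the self-loops, a product of communication graphs contains each of its factors.

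\paragraph*{Message adversaries}

An \emph{oblivious message adversary} is a non-empty set~$\N$ of communication graphs.
To solve a problem in~$\N$, an algorithm must be correct for all inputs and all sequences of graphs from~$\N$.

A set $M\subseteq[n]$ is a \emph{root set} of a graph if there is a path from~$M$ to every process, and a \emph{broadcasting set} if there is an edge from~$M$ to every process.
The graph is \emph{$k$-rooted}, respectively \emph{$k$-broadcastable}, if it has such a set of size at most~$k$.
An adversary has either property if all of its graphs do.

\section{Asymptotic Subspace Consensus}\label{sec:problem}

For a tuple $y=(y_1,\dots,y_n)$ of points in~$\IR^d$, let $\poly(y)$ be their convex hull, which we call the polyhedron generated by~$y$.
It is also the convex hull of its \emph{vertices}, i.e., its extreme points.
If a vertex is written as a convex combination of points of the polyhedron, then every point with positive weight equals that vertex.
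In particular, every vertex of $\poly(y)$ is one of the~$y_i$.

We write $\vol$ for Lebesgue measure in~$\IR^d$ and $\dist$ for Euclidean distance.
A sequence of points \emph{converges onto} a set if its distance to the set tends to~$0$.

For $d>s\geq0$, an algorithm solves \emph{$d$-to-$s$-dimensional asymptotic subspace consensus} if each of its executions satisfies:
\begin{description}
\item[(Subspace Agreement)] The outputs of all processes converge onto one and the same $s$-dimensional affine subspace of~$\IR^d$.
\item[(Validity)] The outputs of all processes converge onto the convex hull of the inputs.
\end{description}

\subsection{Lower bound on the dimension}

Groups of processes that never hear from outside have to converge to their own inputs.
This limits the dimension that any algorithm can reach.

\begin{theorem}[{\cite[Theorem~2]{FN26}}]\label{thm:lower}
Let $d>s\geq0$.
If an oblivious message adversary is not $(s+1)$-rooted, then no algorithm solves $d$-to-$s$-dimensional asymptotic subspace consensus in it.
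\end{theorem}
\begin{proof}
Let $G$ be a graph of the adversary that is not $(s+1)$-rooted.
Picking one process from each strongly connected component without incoming edges gives a root set, so $G$ has at least $s+2$ such components $C_0,\dots,C_{s+1}$.
As $d>s$, there are affinely independent points $v_0,\dots,v_{s+1}\in\IR^d$.
Give input~$v_\ell$ to the processes in~$C_\ell$, give arbitrary inputs to the remaining processes, and use~$G$ in every round.

The processes in~$C_\ell$ cannot distinguish this execution from the one with the same graphs in which all inputs are~$v_\ell$.
By (Validity) in the latter, their outputs converge to~$v_\ell$.
The subspace in (Subspace Agreement) would thus contain $v_0,\dots,v_{s+1}$, which is impossible in dimension~$s$.
\end{proof}

\section{Averaging Algorithms}\label{sec:algos}

In an \emph{averaging algorithm}, every process sends its current output and then sets
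\[
x_i(t)=\sum_{j\in[n]}w_{ij}(t)\,x_j(t-1)\enspace.
\]
The matrix $W(t)=(w_{ij}(t))$ is stochastic, i.e., non-negative with row sums~$1$, and $w_{ij}(t)=0$ unless $(j,i)$ is an edge of~$G_t$.
The weights may depend on the execution.
With $x(t)=(x_1(t),\dots,x_n(t))$, the update reads $x(t)=W(t)\,x(t-1)$.
We consider two conditions on the weights.

\begin{definition}[Weight conditions~\cite{CFN16,FN26}]
Let $\alpha>0$.
An averaging algorithm is \emph{$\alpha$-safe} if $w_{ij}(t)\geq\alpha$ for all rounds~$t$ and all edges $(j,i)$ of~$G_t$.
In a $k$-broadcastable adversary, it has \emph{minimum broadcasting weight}~$\alpha$ if every~$G_t$ has a broadcasting set~$M(t)$ of size at most~$k$ such that $\sum_{j\in M(t)}w_{ij}(t)\geq\alpha$ for all $i\in[n]$.
\end{definition}

The \emph{equal neighbor} algorithm, which takes the arithmetic mean of the received vectors, is $1/n$-safe.

Averaging can be interleaved with \emph{relaying}~\cite{CFN16}.
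Here, times $0=T_0<T_1<\cdots$ divide the rounds into phases.
In rounds $T_{r-1}+1,\dots,T_r$, every process forwards all vectors $x_j(T_{r-1})$ it knows of.
It changes its output only in round~$T_r$, by applying the averaging rule to the collected vectors.
The sequence $(x(T_r))_{r\geq0}$ is then an execution of the averaging algorithm with communication graphs $G_{T_{r-1}+1}\circ\cdots\circ G_{T_r}$.

\section{Analysis}\label{sec:analysis}

For an execution of an averaging algorithm, let $P(t)=\poly(x(t))$.
New outputs are convex combinations of old ones, so
\[
P(0)\supseteq P(1)\supseteq P(2)\supseteq\cdots\enspace.
\]
In particular, (Validity) holds and the sequence $(x(t))_{t\geq0}$ is bounded.

\subsection{Contraction of the Volume}\label{sec:volume}

We begin with the rate at which the first dimension is lost.
As in~\cite{FN26}, we cut the polyhedron along a hyperplane through the broadcast values and observe that each side loses a cap.
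There, the volume of the cap is estimated by a Steiner-type symmetrization, the Brunn--Minkowski inequality, and integration.
We use a standard device of convex geometry instead: the cap contains a scaled copy of its whole side.

\begin{theorem}[{\cite[Theorem~6]{FN26}}]\label{thm:volume}
Let $d\geq1$.
For an averaging algorithm with minimum broadcasting weight $\alpha>0$ in a $d$-broadcastable oblivious message adversary,
\[
\vol(P(t))\leq(1-\alpha^d)\vol(P(t-1))\qquad\text{for all }t\geq1\enspace.
\]
Hence, for $\varepsilon>0$, we have $\vol(P(t))\leq\varepsilon$ once $t\geq\alpha^{-d}\log\frac{\vol(P(0))}{\varepsilon}$.
\end{theorem}
\begin{proof}
Since $|M(t)|\leq d$, some non-constant affine function $f\colon\IR^d\to\IR$ vanishes at $x_j(t-1)$ for all $j\in M(t)$.
Let $q$ maximize~$f$ on $P(t-1)$, so that $f(q)\geq0$.
Every process puts weight at least~$\alpha$ on zeros of~$f$.
Thus $f\leq(1-\alpha)f(q)$ at all new outputs, and hence on~$P(t)$.

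Let $P_+=P(t-1)\cap\{f>0\}$.
The set $(1-\alpha)q+\alpha P_+$ lies in $P(t-1)$ by convexity, and on it $f>(1-\alpha)f(q)\geq0$.
It is therefore a subset of~$P_+$ that is disjoint from~$P(t)$.
As its volume is $\alpha^d\vol(P_+)$, we get
\[
\vol\big(P(t)\cap\{f>0\}\big)\leq(1-\alpha^d)\vol\big(P(t-1)\cap\{f>0\}\big)\enspace.
\]
Adding the same inequality for~$-f$ gives the first claim, because the hyperplane $\{f=0\}$ has volume~$0$.
The second follows from $1-\alpha^d\leq\exp(-\alpha^d)$.
\end{proof}

Theorem~6 of~\cite{FN26} also asserts convergence onto a hyperplane.
This is the case $k=d$ of the next theorem.

\subsection{Convergence onto a Polyhedron with Few Vertices}\label{sec:lowdim}

We now turn to the main argument.
Case~(a) of the following theorem contains Theorem~13 of~\cite{FN26}, and case~(b) gives the sufficiency half of the characterization.

\begin{theorem}\label{thm:main}
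Let $d\geq k\geq1$ and $\alpha>0$.
Consider an averaging algorithm and an oblivious message adversary such that
\begin{enumerate}
\item[(a)] the adversary is $k$-broadcastable and the algorithm has minimum broadcasting weight~$\alpha$, or
\item[(b)] the adversary is $k$-rooted and the algorithm is $\alpha$-safe.
\end{enumerate}
Then, in every execution, all outputs converge onto a common polyhedron with at most~$k$ vertices.
In particular, the algorithm solves $d$-to-$(k-1)$-dimensional asymptotic subspace consensus.
\end{theorem}

Fix an execution, and let $\Omega\subseteq(\IR^d)^n$ be the set of accumulation points of $(x(t))_{t\geq0}$.
It is non-empty because the sequence is bounded.
We need one lemma, which holds for every averaging algorithm; compare the proof of~\cite[Theorem~2.4]{LL10}.

\begin{lemma}[Limit polyhedron]\label{lem:limit}
All $y\in\Omega$ generate the same polyhedron $P^*=\poly(y)$, and all outputs converge onto it.
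\end{lemma}
\begin{proof}
Let $y\in\Omega$.
For $t\geq\tau$, the output $x_i(t)$ is a convex combination of the points~$x_j(\tau)$.
The same combination of the points~$y_j$ lies in $\poly(y)$, so
\[
\dist\big(x_i(t),\poly(y)\big)\leq\max_{j\in[n]}\lVert x_j(\tau)-y_j\rVert\enspace.
\]
The right side is arbitrarily small for suitable~$\tau$.
Thus all outputs converge onto $\poly(y)$.
Since this set is closed and convex, it contains $\poly(z)$ for every $z\in\Omega$.
Exchanging $y$ and~$z$ gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M(t)$, of size at most~$k$, be the broadcasting set of round~$t$ in case~(a) and a root set of~$G_t$ in case~(b).
Let $V$ be the set of vertices of~$P^*$, and put $S(y)=\{i\in[n]\mid y_i\in V\}$ for $y\in\Omega$.

\medskip
\noindent\emph{A limit round.}
Choose $y\in\Omega$ with $|S(y)|$ minimal, and rounds $t_1<t_2<\cdots$ with $x(t_r-1)\to y$.
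There are finitely many graphs and sets of processes, and the stochastic matrices form a compact set.
Passing to a subsequence, we may thus assume that $G_{t_r}=G$ and $M(t_r)=M$ are constant and that $W(t_r)$ converges to a stochastic matrix $W=(w_{ij})$.
Then $x(t_r)$ converges to $z=Wy$, so $z\in\Omega$.

By Lemma~\ref{lem:limit}, $\poly(y)=\poly(z)=P^*$.
Each $z_i=\sum_jw_{ij}y_j$ is thus a convex combination of points of~$P^*$, whence
\begin{equation}\label{eq:vertex}
z_i\in V\ \text{ and }\ w_{ij}>0\quad\Longrightarrow\quad y_j=z_i\enspace.
\end{equation}

\medskip
\noindent\emph{Counting the vertices.}
Let $v\in V$.
The set $A=\{i\in[n]\mid z_i=v\}$ is non-empty because $\poly(z)=P^*$.
We claim that $v=y_m$ for some $m\in M$.

In case~(a), take $i\in A$.
The inequality $\sum_{m\in M}w_{im}\geq\alpha$ persists in the limit.
So $w_{im}>0$ for some $m\in M$, and \eqref{eq:vertex} gives $y_m=v$.

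In case~(b), we have $w_{ij}\geq\alpha$ for every edge $(j,i)$ of~$G$.
Applied to the self-loops, \eqref{eq:vertex} shows that $y$ and~$z$ agree on~$S(z)$.
Hence $S(z)\subseteq S(y)$, and $S(z)=S(y)$ by minimality.
It follows that $A=\{j\in[n]\mid y_j=v\}$.
Now \eqref{eq:vertex} says that every edge of~$G$ that ends in~$A$ also starts in~$A$.
Since there is a path from~$M$ to~$A$, the set~$A$ contains some $m\in M$, and $y_m=v$.

The claim yields $|V|\leq|M|\leq k$.
So $P^*$ lies in an affine subspace of dimension $k-1$, and (Subspace Agreement) follows from Lemma~\ref{lem:limit}.
(Validity) holds for every averaging algorithm.
\end{proof}

Together with the lower bound, this proves the main theorem of F\"ugger and Nowak.

\begin{corollary}[{Characterization~\cite[Corollary~20]{FN26}}]\label{cor:char}
Let $d>s\geq0$ and let $\N$ be an oblivious message adversary.
Then $d$-to-$s$-dimensional asymptotic subspace consensus is solvable in~$\N$ if and only if $\N$ is $(s+1)$-rooted.
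In that case, every $\alpha$-safe averaging algorithm with $\alpha>0$ solves it, with or without relaying.
This includes the equal neighbor algorithm.
\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:lower}.
Without relaying, sufficiency is Theorem~\ref{thm:main}(b) with $k=s+1$.
With relaying, the product graph of a phase contains its factors and is thus $(s+1)$-rooted as well.
So Theorem~\ref{thm:main}(b) applies to $(x(T_r))_{r\geq0}$, and the outputs do not change between these times.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both directions of the characterization come from sets of processes that hear from nobody outside.
If a graph has $k+1$ disjoint non-empty sets of this kind, the adversary can hold them at $k+1$ different points.
Conversely, for an $\alpha$-safe averaging algorithm, the vertices of the limit polyhedron yield disjoint sets of this kind in a single graph of the execution, so $k$ roots allow at most $k$ vertices.

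Like the original proof, our proof of the characterization relies on compactness and gives no speed of convergence.
The only rate shown here is that of Theorem~\ref{thm:volume}, for $d$-broadcastable adversaries.
Its translation into a round bound for $d$-rooted adversaries with relaying~\cite[Corollary~12]{FN26} additionally uses the broadcast bound of~\cite{EHS23}, which we have not reproved and which the characterization does not need.

\end{document}
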